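# On Forgetting in Quadratic Neural Networks: A Short Proof at Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained on a sequence of tasks may lose what it learned on the early ones. Taheri, Ghosh and Mazumdar bounded this forgetting for quadratic networks trained by gradient descent on orthogonal XOR-cluster tasks. We give a short proof of their bound that needs no linearization, no infinite-width limit and no estimate of how far the weights move. On the linear part of the hinge loss, the trained network is exactly a sum of independent neurons, and its mean is read off from one polynomial. Scalar concentration does the rest. The argument removes the width term from the bound and lowers the sufficient width from $\widetilde\Omega(d^8K^4)$ to order $d^3K^3$, for $K$ tasks in dimension $d$. A separate convexity argument covers training that reaches the flat part of the hinge, a case the original proof does not treat.

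## 1 Introduction

### 1.1 Motivation

In continual learning, a model sees one task at a time and cannot revisit old data. Explicit guarantees on how much it forgets are rare outside linear models. One such guarantee is the main theorem of Taheri, Ghosh and Mazumdar [TGM25, Thm. 2.1]. It concerns a quadratic network of width $m$, trained on $K$ XOR-cluster tasks with $n$ samples and $T$ gradient steps of size $\eta$ per task. For $\eta T=\Theta(d^2)$, $n=\widetilde\Theta(d^2K)$ and $m=\widetilde\Omega(d^8K^4)$, it states that with high probability the later tasks change the training loss of task $k$ by

$$
\widetilde O\left(\eta T\frac{\sqrt{K-k}}{d\sqrt n}+\eta T\frac{\sqrt{K-k}}{d^2\,\mathrm{polylog}(d)}+\eta^2T^2\frac{K^2}{\sqrt m}\right),\tag{1}
$$

and that this change is $o_d(1)$.

The original proof linearizes the network and sends $m\to\infty$, using the law of large numbers and the central limit theorem. Returning to finite width then takes a Taylor remainder, a concentration estimate along the trajectory, and an iterative bound on the distance from initialization. We show that all of these steps can be omitted.

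**Techniques and Contributions.** Under the linear loss, a gradient step multiplies neuron $i$ by $I+a_i\eta A/\sqrt m$, where $a_i$ is its output sign and $A$ depends only on the data. Given the data, the neurons therefore remain i.i.d. at every time and every width. The expected output is a multiple of the odd part of a polynomial, whose linear coefficient is a sum over the samples. Bernstein's inequality handles both the sum over neurons and the sum over samples. Our contributions are as follows.

- We prove (1), without its third term, from two short lemmas (Theorem 2.1). Appendix A contains the entire proof, and it covers every training horizon treated by the original proof.
- We show that a width of order $d^3K^3$ suffices for this result (Remark 2.4).
- We also cover every constant in $\eta T=\Theta(d^2)$ whenever $T\ge d$, and we identify the final training loss (Theorem 2.2). Theorem 2.1 does not depend on this extension.

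### 1.2 Related Works

The closest work is [TGM25], which contains the only earlier proof of (1) that we know of. We take from it the model, the use of the linear part of the hinge, the matrices $A_j$ below, and the use of Bernstein's inequality over the samples. Lemma A.2 is a condensed form of its sample computation. The main change is Lemma A.1, which replaces both its infinite-width analysis and its finite-width correction.

The decoupling of neurons under a linear (correlation) loss is familiar from work on XOR and parities [Gla24, KCGK24]. Viewing gradient descent on quadratic models as a power iteration is familiar from matrix sensing [LMZ18, SS21]. The comparison of two subgradient trajectories in Appendix B adapts the stability argument of [BFGT20].

Other analyses express forgetting through overlaps of tangent features [DBM+21], or through gradient alignment for general smooth losses [ZSW+26]. They apply to more models, but do not give the explicit rate (1).

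### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We set $(u)_+=\max\{u,0\}$. The symbols $\lesssim$, $\asymp$, $O$ hide constants that depend only on those in the $\Theta(\cdot)$ assumptions, and a tilde also hides logarithmic factors. Throughout, $d$ is sufficiently large.

## 2 Main results

### 2.1 Problem Setup

#### 2.1.1 Network and training

The network is

$$
\Phi(w,x)=\frac1{2\sqrt m}\sum_{i=1}^m a_i\,(x^\top w^i)^2 .
$$

As in [TGM25, App. C], the $a_i$ are independent uniform signs that stay fixed during training. The initial neurons $w_0^i$ are independent $\mathcal N(0,I_d)$ vectors. Task $k$ has a dataset $\mathcal D_k$ of $n$ samples and the training loss

$$
\widehat F_k(w)=\frac1n\sum_{(x,y)\in\mathcal D_k}f\big(y\Phi(w,x)\big),\qquad f(u)=(1-u)_+ .
$$

For $k=1,\dots,K$, we obtain $w_k$ from $w_{k-1}$ by $T$ full-batch gradient steps of size $\eta$ on $\widehat F_k$. Any subgradient of $f$ may be used at the kink. Train-time forgetting is

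$$
\mathcal F^{\rm tr}_{k,K}=\widehat F_k(w_K)-\widehat F_k(w_k).
$$

#### 2.1.2 XOR cluster Dataset

All samples are independent. A sample of task $k$ has a uniform label $y\in\{\pm1\}$ and input $x=\pm(\mu_y^k+\sigma g)$, with a uniform sign and $g\sim\mathcal N(0,I_d)$. Since $\Phi$ is even in $x$, we drop the sign. The $2K$ vectors $\mu_\pm^k$ are orthogonal with norm $r=\Theta(d^{-1/2})$. The number of tasks is $K=\widetilde O(1)$, and the relative noise level is

$$
\rho:=\sigma/r=\Theta(\log^{-c}d)
$$

for a constant $c>0$.

### 2.2 Train-time forgetting bounds

Both theorems assume

$$
\eta T=\Theta(d^2),\qquad n=\widetilde\Omega(d^2K),\qquad m\ge(\eta TK)^3.\tag{2}
$$

The last condition follows from $m=\widetilde\Omega(d^8K^4)$. For a failure probability $\delta\in(0,1)$, define

$$
\tau=\frac{\eta Tr^4}{2}=\Theta(1),\qquad L=\log\frac{20nK^2T}{\delta},\qquad \varepsilon_q=\rho^2L\sqrt q\left(1+\frac d{\sqrt n}\right).
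$$

The number $\tau$ is the margin that a task reaches without noise under the linear loss.

**Theorem 2.1 (Train-time forgetting).** *Assume (2), $\tau\le1-\Omega(1)$ and $\varepsilon_K=o_d(1)$. With probability at least $1-\delta$, for all $k<K$,*

$$
|\mathcal F^{\rm tr}_{k,K}|\lesssim\varepsilon_{K-k}\asymp\frac{L}{\log^{2c}d}\left(\eta T\frac{\sqrt{K-k}}{d\sqrt n}+\eta T\frac{\sqrt{K-k}}{d^2}\right)=o_d(1).
$$

*Moreover, every training point of every task satisfies $y\Phi(w_K,x)=\tau+o_d(1)$, and so is classified correctly.*

This bound implies (1). The proof in [TGM25, App. C] takes $r^2=1/d$ and $\eta T\le d^2$, that is, $\tau\le1/2$. The statement of their theorem does not specify the constant in $\eta T=\Theta(d^2)$, however, and for larger constants training leaves the linear part of the hinge. The next theorem includes that case.

**Theorem 2.2 (Train loss for any horizon constant).** *Assume (2), $T\ge d$ and $\gamma:=K^{3/4}\sqrt{\rho+\varepsilon_1}=o_d(1)$. With probability at least $1-\delta$,*

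$$
\widehat F_k(w_l)=(1-\tau)_++O(\gamma)\qquad\text{for all }k\le l\le K .
$$

*In particular, $|\mathcal F^{\rm tr}_{k,K}|\lesssim\gamma$. If $\tau\ge1$, the final training loss and training error are $O(\gamma)$ on every task.*

**Remark 2.3 (Comparison of assumptions).** The conditions on $\varepsilon_K$ and $\gamma$ make explicit the small-noise convention of [TGM25], where the unspecified $\mathrm{polylog}(d)$ must dominate the factors in $K$ and $\log(1/\delta)$. For polylogarithmic $K$ and $L$, both conditions hold once $c$ is a large enough constant. For example, $c>1/2$ suffices if $K$ is bounded, $n\ge d^2$, and $n,T,1/\delta$ are polynomial in $d$.

For large $c$ we also have $\gamma\lesssim\log^{-c/4}d$, which fits within the second term of (1). Hence (1) holds for every horizon constant at the scaling $T=\widetilde\Theta(d^2)$ stated in [TGM25, §1.1], and for every step size on the horizons that their proof treats. We make no claim when both $T<d$ and $\tau\ge1-o_d(1)$, a case outside that scaling and that proof.

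**Remark 2.4 (Improved width).** In Theorem 2.1, the width condition can be replaced by $m\ge Cd^3K^3$ for a suitable constant $C$. The one additional estimate is in Appendix A.4.

## 3 Conclusions and Future Work

The forgetting bound of [TGM25] follows directly at finite width from the independence of the neurons and of the samples. The product formula behind the proof is exact even when the weights move far from initialization. It may therefore help in studying widths below $d^3K^3$, where our bound on the higher-order terms of the polynomial no longer applies.

# Appendix

## A Train-time Forgetting: Proof of Theorem 2.1

We analyze gradient descent on the linear loss $1-u$, and then check that its iterates are those of the hinge loss.

We use Bernstein's inequality [Ver18, Thm. 2.8.1] in the following form. Let $(c_i,\xi_i)$, $i\le N$, be independent pairs with $|c_i|\le1$. Suppose that each $\xi_i$ is a mixture of Gaussians whose second moments are at most $b$. Then $c_i\xi_i^2$ has sub-exponential norm $O(b)$, so with probability at least $1-2e^{-L}$,

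$$
\Big|\sum_{i\le N}\big(c_i\xi_i^2-\mathbb E[c_i\xi_i^2]\big)\Big|\lesssim b\sqrt N\,L.\tag{3}
$$

Let $\mathcal E$ be the event that $\|g\|^2\le2d$ for all training points. Our assumptions give $L\le\rho^{-2}=o(\sqrt d)$, so by (3) this event fails with probability at most $2nKe^{-L}$. On $\mathcal E$, every training input has $\|x\|\lesssim\rho$, and in particular $\|x\|\le1$.

For $\theta\in[0,1]^K$, put

$$
A_j=\frac1n\sum_{(x,y)\in\mathcal D_j}y\,xx^\top,\qquad H(\theta)=\eta T\sum_{j=1}^K\theta_jA_j .
$$

Let $v_t$, $0\le t\le KT$, be the iterates for the linear loss, with $v_0=w_0$. Define $\theta(t)\in[0,1]^K$ by letting $T\theta_j(t)$ be the number of steps taken on task $j$ up to time $t$.

### A.1 Averaging over the neurons

**Lemma A.1.** *Fix $t$ and one training point $(x,y)$. On $\mathcal E$, except with probability $2e^{-L}$,*

$$
\big|\Phi(v_t,x)-x^\top H(\theta(t))\,x\big|\lesssim\rho^2L .
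$$

*Proof.* Condition on any data in $\mathcal E$. Since $\|A_j\|\le1$,

$$
\beta:=\eta TK\max_j\|A_j\|\le m^{1/3}.\tag{4}
$$

A step on task $j$ multiplies neuron $i$ by $I+a_i\eta A_j/\sqrt m$. If $j_1,\dots,j_t$ are the tasks of the first $t$ steps, then

$$
v_t^i=P(a_i/\sqrt m)\,w_0^i,\qquad P(s)=(I+s\eta A_{j_t})\cdots(I+s\eta A_{j_1}).
$$

The pairs $(a_i,x^\top v_t^i)$ are therefore i.i.d. Given $a_i$, the variable $x^\top v_t^i$ is a centered Gaussian with variance $p(a_i/\sqrt m)$, where

$$
p(s)=x^\top P(s)P(s)^\top x=\sum_\ell p_\ell s^\ell .
$$

Expanding the $2t\le2KT$ factors gives $p_1=2x^\top H(\theta(t))x$ and $|p_\ell|\le\|x\|^2(2\beta)^\ell/\ell!$. Averaging over the sign $a_i$ cancels the even terms, so

$$
\mathbb E\,\Phi(v_t,x)=\frac{\sqrt m}{4}\Big[p\big(\tfrac1{\sqrt m}\big)-p\big(-\tfrac1{\sqrt m}\big)\Big]=x^\top H(\theta(t))x+O\Big(\|x\|^2\frac{\beta^3}{m}\Big).
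$$

By (4), the error is $O(\rho^2)$. Also $p(\pm1/\sqrt m)\le e^2\|x\|^2\lesssim\rho^2$, so (3) with $N=m$ gives $|\Phi(v_t,x)-\mathbb E\,\Phi(v_t,x)|\lesssim\rho^2L$. ∎

### A.2 Averaging over the samples

**Lemma A.2.** *Fix $\theta\in[0,1]^K$ with $q\ge1$ nonzero entries, and one training point $(x,y)$ of task $k$. On $\mathcal E$, except with probability $6e^{-L}$,*

$$
\big|y\,x^\top H(\theta)x-\tau\theta_k\big|\lesssim\varepsilon_q+\theta_k\,\rho\sqrt L .
$$

*Proof.* The mean of $H(\theta)$ is

$$
\bar H=\frac{\eta T}2\sum_j\theta_j\big(\mu_+^j\mu_+^{j\top}-\mu_-^j\mu_-^{j\top}\big).
$$

Condition only on the point $(x,y)$, with $\|x\|\lesssim\rho$. For every other sample $x'$, the variable $x^\top x'$ is a mixture of Gaussians with second moments at most $(r^2+\sigma^2)\|x\|^2\lesssim\rho^2/d$. The term of $x$ itself contributes $O(\eta T\rho^4/n)=O(\varepsilon_q^2)$ to $x^\top(H(\theta)-\bar H)x$. Applying (3) to the at most $qn$ other terms gives

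$$
\big|x^\top(H(\theta)-\bar H)x\big|\lesssim\frac{\eta T}n\cdot\frac{\rho^2}d\sqrt{qn}\,L+\varepsilon_q^2\lesssim\varepsilon_q .
$$

Now use the randomness of $x=\mu_y^k+\sigma g$. By orthogonality, the variables $g_\pm^j=g^\top\mu_\pm^j/r$ are independent standard Gaussians, and

$$
x^\top\bar Hx=y\tau\theta_k\big(1+2\rho g_y^k\big)+\tau\rho^2\sum_j\theta_j\big((g_+^j)^2-(g_-^j)^2\big).
$$

We have $|g_y^k|\le\sqrt{2L}$ except with probability $2e^{-L}$. The last sum has mean zero, so it is $O(\sqrt q\,L)$ by (3). ∎

### A.3 Completing the proof

For each training point, say of task $k$, apply Lemma A.1 at all times $0\le t\le KT$. Apply Lemma A.2 to $\theta(1),\dots,\theta(KT)$ and, if $k<K$, to $\theta^{>k}:=\theta(KT)-\theta(kT)$. Including $\mathcal E$, the total failure probability is at most

$$
nK\big(2+8(KT+1)\big)e^{-L}\le0.9\,\delta .
$$

Outside this event, for all $t$ and all $(x,y)\in\mathcal D_k$,

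$$
y\Phi(v_t,x)=\tau\theta_k(t)+O\big(\varepsilon_K+\rho\sqrt L\big)=\tau\theta_k(t)+o_d(1)<1,
$$

where we used $\rho^2L\le\varepsilon_K$. So the hinge loss and the linear loss agree, with their gradients, at every $v_t$. By induction, the $v_t$ are the hinge-loss iterates, and $w_k=v_{kT}$. Taking $t=KT$ proves the claim about margins.

Finally, $\theta^{>k}$ has $K-k$ nonzero entries and its $k$th entry is zero. The two lemmas give

$$
\mathcal F^{\rm tr}_{k,K}=-\frac1n\sum_{(x,y)\in\mathcal D_k}y\,x^\top H(\theta^{>k})x+O(\rho^2L)=O(\varepsilon_{K-k}).
$$

This proves Theorem 2.1. ∎

### A.4 Proof of Remark 2.4

For $N\ge d$, the singular values of a $d\times N$ standard Gaussian matrix all lie in

$$
\big[\sqrt N-2\sqrt d,\ \sqrt N+2\sqrt d\,\big]\tag{5}
$$

except with probability $2e^{-d/2}\le2e^{-L}$ [DS01, Thm. II.13]. Apply this to the noise vectors of each task. Except with probability $0.1\,\delta$, for all $j$,

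$$
\|A_j\|\le\Big\|\frac1n\sum_{\mathcal D_j}xx^\top\Big\|\le2r^2+18\sigma^2\lesssim\frac1d .
$$

Thus $\beta\lesssim dK$, and (4) holds for $m\ge Cd^3K^3$. The width was used nowhere else. ∎

## B Train Loss for Any Horizon Constant: Proof of Theorem 2.2

The loss is convex in the quadratic form that the network computes. We compare this form with a noiseless trajectory in Frobenius norm. We then control its trace, which shifts all outputs by a common offset. Put

$$
\kappa=\rho+\varepsilon_1,\qquad\lambda=\rho^4d,\qquad h=\eta r^4=2\tau/T .
$$

Then $\gamma^2=K^{3/2}\kappa$ and $\lambda\to\infty$. Since $T\ge d$, we have $h\lambda\lesssim\rho^4$.

We again work on $\mathcal E$. By (3), every training point has $|\Phi(w_0,x)|\lesssim\rho^2L\le\kappa$. By Hoeffding's inequality, the average label in each task is at most $\sqrt{2L/n}$ in absolute value. These events, the matrix Chernoff bounds below, and (5) for the initial weights fail with total probability at most $9nKe^{-L}\le\delta$.

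### B.1 Removing the noise from the loss

For a sample of task $j$, write $z=x/r=e_y^j+\rho g$, where $e_y^j=\mu_y^j/r$, and decompose

$$
zz^\top=M_y^j+Z,\qquad M_y^j=e_y^je_y^{j\top}+\rho^2I .
$$

Then $\|M_y^j\|_F\lesssim\sqrt\lambda$, and $\|Z\|_F\lesssim\rho^2d$ when $\|g\|^2\le2d$. For symmetric $R$,

$$
\mathbb E\big[\langle Z,R\rangle^2\mid y\big]=4\rho^2\|Re_y^j\|^2+2\rho^4\|R\|_F^2\le6\rho^2\|R\|_F^2 .
$$

The matrix Chernoff inequality [Tro12, Thm. 1.1] implies that independent positive semidefinite $N\times N$ matrices $X_i$ with $\|X_i\|\le b$ satisfy $\|\sum X_i\|\le e^2\|\sum\mathbb EX_i\|+b(L+\log N)$, except with probability $e^{-L}$. Apply it to the rank-one operators $(Z\otimes Z)\mathbf 1\{\|g\|^2\le2d\}$ on symmetric matrices, for which $N\le d^2$. Simultaneously for all symmetric $R$, Cauchy–Schwarz then gives

$$
\frac1n\sum_{\mathcal D_j}|\langle Z,R\rangle|\lesssim\big(\rho+\rho^2d\sqrt{L/n}\big)\|R\|_F\le\kappa\|R\|_F.\tag{6}
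$$

Define the convex functions

$$
G_j(R)=\frac1n\sum_{\mathcal D_j}f\big(y\Phi(w_0,x)+y\,z^\top Rz\big),\qquad \bar G_j(R)=\frac12\sum_{y=\pm1}f\big(y\langle M_y^j,R\rangle\big).
$$

Since $f$ is 1-Lipschitz, dropping $\Phi(w_0,x)$ and $Z$ from $G_j$ changes it by $O(\kappa+\kappa\|R\|_F)$. Balancing the labels changes it by a further $O(\sqrt{\lambda L/n}\,\|R\|_F)=O(\kappa\|R\|_F)$. Hence

$$
|G_j(R)-\bar G_j(R)|\lesssim\kappa\,(1+\|R\|_F).\tag{7}
$$

By (6), $G_j$ is also $O(\sqrt\lambda)$-Lipschitz.

### B.2 Dynamics of the quadratic form

Let $W_t\in\mathbb R^{d\times m}$ hold the neurons after $t$ steps in total, let $D=\mathrm{diag}(a)$, and set

$$
R_t=\frac{r^2}{2\sqrt m}\big(W_tDW_t^\top-W_0DW_0^\top\big).
$$

The training loss of task $j$ at time $t$ is exactly $G_j(R_t)$. A step on task $j$ reads

$$
W_{t+1}=W_t-\frac{\eta r^2}{\sqrt m}S_tW_tD,\qquad S_t=\frac1n\sum_{\mathcal D_j}f'\big(y\Phi(W_t,x)\big)\,y\,zz^\top\in\partial G_j(R_t).
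$$

Using $D^2=I$, we obtain

$$
R_{t+1}-R_t=-\frac h{2m}\big(S_tW_tW_{t+1}^\top+W_tW_t^\top S_t\big).
$$

We have $\|r^2S_t\|\le1$, and (2) gives $\eta TK/\sqrt m\lesssim1/d$. Therefore

$$
\|W_t-W_0\|\le\big(e^{\eta TK/\sqrt m}-1\big)\|W_0\|\lesssim\|W_0\|/d .
$$

Together with (5), this gives $\|W_tW_{t'}^\top/m-I\|\lesssim1/d$ for all $t,t'$. Thus

$$
R_{t+1}=R_t-h(S_t+E_t),\qquad\|S_t\|_F\lesssim\sqrt\lambda,\qquad\|E_t\|_F\lesssim\sqrt\lambda/d.\tag{8}
$$

### B.3 Comparison with the noiseless trajectory

Let $u_j(t)$ start at $0$ and increase by $h/2$ at each step on task $j$ for which $u_j(t)<1$. At all other steps it stays fixed. All completed tasks share the same value $u_j\in[0,1+h/2]$, and this value satisfies $f(u_j)=(1-\tau)_+$. Put

$$
R_t^*=\sum_ju_j(t)\,(M_+^j-M_-^j).
$$

Then $\|R_t^*\|_F\lesssim\sqrt K$ and $y\langle M_y^j,R_t^*\rangle=u_j(t)$. So a step on task $j$ has the form $R_{t+1}^*=R_t^*-hS_t^*$, with $S_t^*\in\partial\bar G_j(R_t^*)$ and $\|S_t^*\|_F\le1$.

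Let $\Delta_t=\|R_t-R_t^*\|_F$. As long as $\Delta_t\le1$, convexity and (7) give

$$
\langle S_t-S_t^*,R_t-R_t^*\rangle\ge(G_j-\bar G_j)(R_t)-(G_j-\bar G_j)(R_t^*)\ge-O(\kappa\sqrt K).
$$

Expanding the square and using (8),

$$
\Delta_{t+1}^2-\Delta_t^2\lesssim h\big(\kappa\sqrt K+\sqrt\lambda/d+h\lambda\big)\lesssim h\kappa\sqrt K .
$$

Since $\Delta_0=0$ and $hKT=2\tau K$, induction gives $\Delta_t\lesssim\gamma=o_d(1)$ for all $t\le KT$.

### B.4 Bounding the offset

Let $b_t=\rho^2\operatorname{tr}R_t$ and $J=I/(\rho^2d)$, so that $\|J\|_F=\lambda^{-1/2}$. For $|s|\le1$, the bound on $\Delta_t$ gives

$$
y\langle M_y^j,R_t-sJ\rangle=u_j(t)+y(b_t-s)+O(\gamma).
$$

The hinge loss satisfies $\frac12[f(u+b)+f(u-b)]=f(u)+\frac12(|b|-|1-u|)_+$. By (7), there is thus a constant $C_0\ge1$ such that, for all $j$, $t$ and $|s|\le1$,

$$
\Big|G_j(R_t-sJ)-f(u_j(t))-\tfrac12\big(|b_t-s|-|1-u_j(t)|\big)_+\Big|\le C_0\gamma.\tag{9}
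$$

Set $s=8C_0\gamma$. We claim that throughout task $j$, that is, for $(j-1)T\le t\le jT$,

$$
|b_t|-|1-u_j(t)|\le2s.\tag{10}
$$

This holds at $t=0$. It is preserved when a new task begins, since the subtracted term then resets to its largest value, $1$. Within a task, $u_j$ moves by at most $h/2$ per step, and (8) gives

$$
b_{t+1}-b_t=-h\lambda\langle S_t+E_t,J\rangle=O(h\lambda)=o(s).
$$

So if the left side of (10) is below $s$, it is at most $2s$ after the step.

Otherwise it is at least $s$. Suppose $b_t>0$; the other sign is symmetric. Convexity and (9) yield

$$
s\langle S_t,J\rangle\ge G_j(R_t)-G_j(R_t-sJ)\ge s/2-2C_0\gamma=s/4 .
$$

Since $|\langle E_t,J\rangle|\lesssim1/d$, the offset decreases by at least $h\lambda/5\ge h$. It stays positive, because $b_t\ge s$ and the step is $o(s)$. The left side of (10) therefore decreases, which proves the claim.

Finally, take $t=lT$ and $k\le l$, so that $u_k(t)=u_l(t)$. Combining (10) for task $l$ with (9) for task $k$ at zero shift gives

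$$
\widehat F_k(w_l)=G_k(R_{lT})=(1-\tau)_++O(\gamma).
$$

This proves Theorem 2.2; the statement on training error follows because the hinge loss dominates the 0–1 loss. ∎
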